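# Linearization in RKHSs with Infinite Dimensional Outputs: The Effect of Robust and Sparse Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality makes it possible to train Operator-Valued Kernel (OVK) machines with Huber and $\epsilon$-insensitive losses when the outputs live in a Hilbert space. Their statistical behavior is much less understood, since uniform stability gives only worst-case bounds, and finer tools need concentration properties that fail in infinite dimension. This paper proves a *Linearization Theorem*. For every smooth convex loss and every bounded OVK, the learned function equals a deterministic transform of one sample mean, up to a relative squared error of order $1/(\Lambda n)$, where $\Lambda$ is the regularization parameter. No dimension, trace, second derivative or tail bound is involved. The result holds for any smooth stochastic convex problem with a strongly convex regularizer, and the order of its remainder is optimal. We use it to compute the leading term of the error of robust losses. When the noise is symmetric and spread over many directions, the Huber loss is essentially never worse than the square loss, while $\epsilon$-insensitive sparsity is essentially no better than discarding data at random.

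## 1. Introduction

Vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs; Micchelli and Pontil, 2005) allow one to predict curves, or structured objects embedded by an output kernel. Laforgue, Lambert, Brogat-Motte and d'Alché-Buc (2020) freed these methods from the square loss. Their Double Representer Theorem makes the Huber loss (for robustness) and the $\epsilon$-insensitive losses (for data sparsity) computable with infinite dimensional outputs.

Their experiments show an asymmetry. The Huber loss regularly beats the best tuned Ridge regression in mean squared error, whereas $\epsilon$-insensitive Ridge mostly acts like a change of regularization parameter. Their theory cannot explain this. It rests on uniform stability (Bousquet and Elisseeff, 2002; Audiffren and Kadri, 2013), chosen because it needs no trace-class assumption, and it does not compare the estimator with the optimum. Even optimal rates would not suffice, since the losses being compared share the same rate. One needs the leading term of the error, with its constant.

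In classical statistics this term comes from a Bahadur representation (Bahadur, 1966), which writes the estimator as a sample mean plus a negligible remainder. The usual proofs show that the empirical curvature is uniformly close to the population curvature. With infinite dimensional outputs this can be false for every sample size (Section 4.2).

We show that the representation holds nonetheless. If the losses are convex and $\beta$-smooth, then
$$\hat h\approx h_\Lambda+\nabla\mathcal E^\star(G),$$
with relative squared error $O(\beta/(\Lambda n))$. Here $h_\Lambda$ is the population solution, $\mathcal E^\star$ is the Fenchel-Legendre (FL) transform of the population excess risk, and $G$ is an average of independent vectors. The proof applies stability to the difference between the estimator and its linearization. To our knowledge, no earlier representation holds under convexity and smoothness alone.

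Section 2 states this theorem, its optimality, and a version for non-smooth losses. Section 3 derives the effect of the Huber and $\epsilon$-insensitive losses. Section 4 discusses applications and earlier work. The Appendix contains all proofs.

## 2. Learning in vv-RKHSs without the Trace-Class Assumption

Let $\mathcal Y$ be a separable Hilbert space, and $\mathcal K$ a measurable OVK on $\mathcal X$ with separable vv-RKHS $\mathcal H_{\mathcal K}$. The reproducing property reads $h(x)=\mathcal K_x^\#h$, where $\#$ denotes the adjoint. We assume $\|\mathcal K(x,x)\|_{\rm op}\le\gamma^2$, so that $\|h(x)\|\le\gamma\|h\|$. Given i.i.d. copies $z_i=(x_i,y_i)$ of $Z=(X,Y)$, an OVK machine solves
$$\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\ell(h(x_i),y_i)+\frac\Lambda2\|h\|^2.\tag{1}$$
We study the more general problem, on any separable Hilbert space $\mathcal H$,
$$\hat h=\operatorname*{argmin}_{h\in\mathcal H}\ \frac1n\sum_{i=1}^nf_{z_i}(h)+\Omega(h).\tag{2}$$
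The map $(z,h)\mapsto f_z(h)$ is measurable, and convex in $h$. The regularizer $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\Lambda$-strongly convex. It may thus include constraints and non-smooth penalties.

**Assumption 1.** Each $f_z$ has a $\beta$-Lipschitz gradient, and $\mathbb E\|\nabla f_Z(0)\|^2<\infty$.

The square, Huber and $\epsilon$-Ridge losses are infimal convolutions with $\frac12\|\cdot\|^2$, so they give $\beta=\gamma^2$ in Problem (1). For the Huber loss, the moment condition holds for every distribution.

**Notation.** The risk is $\mathcal R(h)=\mathbb E[f_Z(h)-f_Z(0)]$, and $h_\Lambda$ minimizes $\mathcal R+\Omega$. The FL transform of $F$ is $F^\star(g)=\sup_u\langle g,u\rangle-F(u)$. Its Bregman divergence is $B_F(u,u')=F(u)-F(u')-\langle\nabla F(u'),u-u'\rangle$. For a positive operator $H$, we write $\|u\|_H^2=\langle u,Hu\rangle$.

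### 2.1 The Linearization Theorem

**Definition 1.** The *excess risk* and the *score* are
$$\mathcal E(u)=(\mathcal R+\Omega)(h_\Lambda+u)-(\mathcal R+\Omega)(h_\Lambda),\qquad G=\nabla\mathcal R(h_\Lambda)-\frac1n\sum_{i=1}^n\nabla f_{z_i}(h_\Lambda).$$
The *linearized estimator* is $\tilde h=h_\Lambda+\nabla\mathcal E^\star(G)$. Equivalently, $\tilde h-h_\Lambda$ minimizes $\mathcal E(u)-\langle G,u\rangle$.

In Problem (1), $G=\frac1n\sum_i\mathcal K_{x_i}\alpha_i-\Lambda h_\Lambda$, where $\alpha_i=-\nabla\ell(h_\Lambda(x_i),y_i)$. These are the dual variables evaluated at the population solution, and they are independent.

We measure the distance from $\hat h$ to $\tilde h$ by the Fenchel-Young gap
$$\Delta=\mathcal E(\hat h-h_\Lambda)+\mathcal E^\star(G)-\langle G,\hat h-h_\Lambda\rangle,$$
and the size of the statistical error by
$$\mathcal V=\mathbb E\,\mathcal E^\star(2G).$$

**Theorem 1 (Linearization Theorem).** *Under Assumption 1, let $\tau=\beta/(\Lambda n)$ and suppose $\tau\le1/18$. Then*
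$$\mathbb E\Big[B_{\mathcal R}(\hat h,\tilde h)+\frac\Lambda2\|\hat h-\tilde h\|^2\Big]\ \le\ \mathbb E\Delta\ \le\ 26\,\tau\,\mathcal V.$$

**Remark 1.** Suppose $\mathcal E(u)=\frac12\|u\|_H^2$, as for the square loss with any bounded OVK. Let $\Sigma$ be the covariance of $\nabla f_Z(h_\Lambda)$, and
$$v=\mathbb E\|H^{-1}G\|_H^2=\operatorname{Tr}(\Sigma H^{-1})/n.$$
Theorem 1 then gives $\mathbb E\|\hat h-h_\Lambda-H^{-1}G\|_H^2\le104\,\tau v$.

Without any quadratic structure, the risk of $\hat h$ lies between those of the linearized estimator at two nearby noise levels.

**Corollary 1.** *In the setting of Theorem 1, let $r(t)=\mathbb E\,\mathcal E(\nabla\mathcal E^\star(tG))$. For every $\eta\in(0,1)$,*
$$r(1-\eta)-\frac{26\tau}{\eta}\mathcal V\ \le\ \mathbb E\,\mathcal E(\hat h-h_\Lambda)\ \le\ r(1+\eta)+\frac{52\tau}{\eta}\mathcal V.$$

The classical representation follows as soon as the deterministic function $\mathcal E$ is nearly quadratic at the scale of the error.

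**Corollary 2.** *Consider a sequence of problems satisfying Assumption 1, in which everything may depend on $n$, with $\tau\to0$. Let $H$ be a bounded, positive, invertible operator, and $v=\operatorname{Tr}(\Sigma H^{-1})/n>0$. Suppose that for each fixed $M$,*
$$\sup_{\|u\|_H\le M\sqrt v}\Big|\mathcal E(u)-\tfrac12\|u\|_H^2\Big|=o(v).$$
*Then $\|\hat h-h_\Lambda-H^{-1}G\|_H^2/v\to0$ in probability.*

### 2.2 Optimality of the Remainder

One might hope to replace $\Lambda$ in $\tau$ by the curvature of the population risk. The next result rules this out.

**Theorem 2.** *For every $n\ge1$ and $\Lambda\in(0,1]$, there is a problem satisfying Assumption 1 with $\beta=2$ and $\Omega=\frac\Lambda2\|\cdot\|^2$, whose risk $\mathcal R$ is $\frac12$-strongly convex, and for which*
$$0<\mathcal V\le\frac4n,\qquad\mathbb E\Delta\ge\frac1{4608\,\Lambda n^2}\ge\frac{\tau\mathcal V}{36864}.$$

The order of the remainder in Theorem 1 is therefore optimal. When $\tau$ stays away from zero, the remainder need not be negligible.

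### 2.3 Non-smooth Losses

Smoothness of each loss can be replaced by a regularity condition on average.

**Assumption 2.** Each $f_z$ is $L$-Lipschitz, and $f_Z$ is almost surely differentiable at $h_\Lambda$. Let $\operatorname{Lip}_z(u)$ be the Lipschitz constant of $f_z-\langle\nabla f_z(h_\Lambda),\cdot\rangle$ on the closed ball of center $h_\Lambda+u$ and radius $2L/(\Lambda n)$. There is a concave nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ such that $\mathbb E\operatorname{Lip}_Z(u)^2\le\omega(\mathcal E(u))$ whenever $\mathcal E(u)<\infty$.

**Theorem 3.** *Under Assumption 2, suppose $\mathcal V>0$ and $\tau_\omega:=\omega(\mathcal V)/(\Lambda n\mathcal V)\le1/64$. Then $\mathbb E\Delta\le7\sqrt{\tau_\omega}\,\mathcal V$.*

This covers the $\epsilon$-SVR loss $\ell(u,y)=(\|u-y\|-\epsilon)_+$, with any bounded OVK.

**Proposition 1.** *Consider Problem (1) with the $\epsilon$-SVR loss, $\epsilon>0$. Suppose that, given $X$, the variable $\|Y-h_\Lambda(X)\|$ has a density bounded by $p$. Suppose also that $\mathcal E(u)\ge\mu\,\mathbb E\min(\|u(X)\|,1)^2$ for all $u$. Then Assumption 2 holds with $L=\gamma$ and*
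$$\omega(t)=\gamma^2\max\Big(4,\,8p+\frac2\epsilon\Big)\Big(\sqrt{\frac t\mu}+\frac{2\gamma^2}{\Lambda n}\Big).$$

For fixed $\gamma,p,\epsilon,\mu$, the remainder is thus negligible once $\Lambda n\sqrt{\mathcal V}\to\infty$.

## 3. Application to Robust and Sparse Losses

We now compare three losses $\ell(u,y)=\phi(u-y)$, each with a gradient of the form $\nabla\phi(e)=w(\|e\|)\,e$.

| Loss | $\phi(e)$ | Weight $w(r)$ | Scale $s$ |
|---|---|---|---|
| Ridge | $\frac12\Vert e\Vert^2$ | $1$ | $\infty$ |
| $\kappa$-Huber | $\frac12\Vert e\Vert^2-\frac12(\Vert e\Vert-\kappa)_+^2$ | $\min(1,\kappa/r)$ | $\kappa$ |
| $\epsilon$-Ridge | $\frac12(\Vert e\Vert-\epsilon)_+^2$ | $1-\min(1,\epsilon/r)$ | $\epsilon$ |

### 3.1 Reduction to Ridge Regression

**Assumption 3.** The kernel is $\mathcal K=k\,\mathbf I_{\mathcal Y}$, with $\mathbb Ek(X,X)>0$. The outputs are $Y=h^*(X)+\xi$, where $h^*\in\mathcal H_{\mathcal K}$, and $\xi$ is independent of $X$ and distributed as $-\xi$. The vector $w(\|\xi\|)\xi$ is bounded and not almost surely zero.

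For the Huber loss, boundedness is automatic and $\xi$ needs no moment. Define
$$a=\mathbb Ew(\|\xi\|),\qquad\zeta=\frac{w(\|\xi\|)\,\xi}a,\qquad\sigma_w^2=\mathbb E\|\zeta\|^2,\qquad\vartheta=\sup_{\|y\|=1}\mathbb E\langle\bar\xi,y\rangle^2,$$
where $\bar\xi=\xi/\|\xi\|$, and $\bar\xi=0$ if $\xi=0$. The quantity $1/\vartheta$ counts the directions over which the noise spreads. It equals $d$ for spherical noise in dimension $d$.

Let $C=\mathbb E\,\mathcal K_X\mathcal K_X^\#$, so that $\|u\|_C^2=\mathbb E\|u(X)\|^2$. Let $T$ be the covariance operator of the scalar kernel $k$, and $\mathcal N_j(\lambda)=\operatorname{Tr}[T^j(T+\lambda)^{-j}]$. Set
$$b=-\lambda(C+\lambda)^{-1}h^*,\qquad\nu=(C+\lambda)^{-1}\frac1n\sum_{i=1}^n\mathcal K_{x_i}\zeta_i.$$
These are the bias and noise terms of a linearized Ridge regression with parameter $\lambda$ and noise $\zeta$. Its mean squared error is
$$\mathcal M_w=\mathbb E\|b+\nu\|_C^2=\|b\|_C^2+\sigma_w^2\,\frac{\mathcal N_2(\lambda)}n.$$

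**Assumption 4.** The distribution, kernel and loss are fixed. As $n\to\infty$, one has $\lambda\to0$, $\lambda n/\log n\to\infty$, and $\mathcal N_1(\lambda)=O(\mathcal N_2(\lambda))$.

The last condition holds, for instance, when the $j$-th eigenvalue of $T$ is of order $j^{-q}$ for some $q>1$. Since the Huber risk grows only linearly, we cap errors at a fixed level $c$ and write
$$|u|_c=\big(\mathbb E\min(\|u(X)\|,c)^2\big)^{1/2},$$
where the expectation is over the sample and a fresh input.

**Theorem 4.** *Under Assumptions 3 and 4, let $\hat h$ solve Problem (1) with the Huber or $\epsilon$-Ridge loss and $\Lambda=a\lambda$. If $\vartheta\le a/4$ and $0<c\le as/8$, then*
$$|\hat h-h^*-b-\nu|_c\le\Big(\frac{6\vartheta}a+o(1)\Big)\sqrt{\mathcal M_w},\qquad\left|\frac{|\hat h-h^*|_c}{\sqrt{\mathcal M_w}}-1\right|\le\frac{6\vartheta}a+o(1).$$
*For the Ridge loss, both bounds hold for any $\vartheta$ and any $c>0$, without the term $6\vartheta/a$.*

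When $\vartheta/a$ is small, changing the loss thus has two effects. It rescales the regularization parameter by $1/a$, and it changes the noise level to $\sigma_w$.

### 3.2 The Gain from Robustness and the Cost of Sparsity

Once $\Lambda$ is retuned, the three losses have the same bias term. It remains to compare their noise levels, denoted $\sigma$, $\sigma_\kappa$ and $\sigma_\epsilon$.

**Theorem 5.** *Let $\sigma^2=\mathbb E\|\xi\|^2<\infty$ and $\pi=\mathbb P(\|\xi\|>\epsilon)>0$. For every such distribution of $\xi$ and every $\kappa>0$,*
$$\sigma_\kappa^2\le\sigma^2\qquad\text{and}\qquad\sigma_\epsilon^2\ge\frac{\sigma^2}\pi.$$
*The first inequality is strict unless $\min(1,\kappa/\|\xi\|)$ is almost surely constant. Moreover, in the setting of Theorem 4, the expected fraction of nonzero dual variables of $\epsilon$-Ridge is at least $\pi-o(1)$.*

Up to the relative error $6\vartheta/a+o(1)$ of Theorem 4, this has two consequences.

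- Huber regression is at least as accurate as Ridge regression, even when there are no outliers.
- $\epsilon$-Ridge keeps at least a fraction $\pi$ of the data, and is no more accurate than Ridge regression trained on $\pi n$ points chosen at random.

**Remark 2.** Both conclusions fail for scalar outputs. In the scalar location model, the Huber loss is less efficient than the square loss under Gaussian noise. Under uniform noise on $[-1,1]$, $\epsilon$-Ridge has asymptotic variance $(1-\epsilon)/3$, against $1/3$ for the square loss.

## 4. Applications and Discussion

### 4.1 Structured Output Prediction

On the YEAST dataset, Laforgue et al. (2020) observed that $\epsilon$ and $\Lambda$ compete as regularizers, and that no $\epsilon$ clearly improves on the mean squared error of the best Ridge regression. They also found that the best $\Lambda$ moves with $\kappa$, and that Huber regression often does better than Ridge.

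Theorems 4 and 5 predict these patterns. The effective parameter $\Lambda/a$ increases with $\epsilon$ and decreases with $\kappa$, while $\sigma_\kappa\le\sigma\le\sigma_\epsilon$. The agreement is only qualitative, since embedded labels need not satisfy Assumption 3.

### 4.2 Partially Observed Functional Outputs

Let $\mathcal Y=\ell^2$, and let the input $x$ be a mask that reveals each coordinate independently with probability $1/2$. Let $P_x$ be the corresponding projection, and $\mathcal K(x,x')=P_xP_{x'}$. This is the example of Shalev-Shwartz et al. (2009), written as an OVK.

For the square loss, the population Hessian is $\mathbf I/2$. The empirical Hessian $\frac1n\sum_iP_{x_i}$ almost surely vanishes on some coordinate, so it never concentrates in operator norm. Theorem 1 applies with $\beta=1$.

### 4.3 Related Work

**Risk bounds.** Optimal rates for the square loss are due to Caponnetto and De Vito (2007) for trace-class kernels, and to Li et al. (2024) for $k\,\mathbf I_{\mathcal Y}$. Beyond this loss, the closest work is Marteau-Ferey et al. (2019). They bound the excess risk by a constant times the squared bias plus $v$. They assume self-concordant losses, trace-class Hessians, and $\Lambda n$ at least of the order of the effective dimension $nv$. Zhang et al. (2017) need a sample size that grows with the dimension, or a generalized linear form. The dimension-free bounds of Nguyen-Cung and Nguyen (2026) for smooth losses assume curvature of the empirical risk. These results hold with high probability, but they do not identify the leading term of the estimator.

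**Expansions.** Representations are known in growing dimension (He and Shao, 2000), for smoothing splines (Shang and Cheng, 2013), for penalized likelihoods (Spokoiny, 2017), and for scalar kernel machines with non-vanishing regularization (Hable, 2012). They rely on uniform control of an empirical process. When the dimension is proportional to $n$, so that $\tau$ does not vanish, El Karoui et al. (2013) and Louart (2026) obtain limit results under distributional assumptions on the design.

**Borrowed ideas.** On-average stability for smooth losses appears in Srebro et al. (2010), and Mourtada and Rosasco (2022) use exchangeability to avoid matrix concentration in Ridge regression. The covariance estimate in Step 3 of our proof uses a standard device from stability theory (see Bousquet et al., 2020). Theorem 2 adapts constructions of Shalev-Shwartz et al. (2009) and Feldman (2016), together with the idea of letting the learner encode its sample (Amir et al., 2021; Burla and Livni, 2026). The first inequality of Theorem 5 parallels the known efficiency of spatial medians and signs in high dimension (Brown, 1983; Wang et al., 2015).

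## 5. Conclusion

With a smooth convex loss, regularized empirical risk minimization is governed by one sample mean as soon as $\Lambda n\gg\beta$, in any dimension. With symmetric noise spread over many directions, this shows that Huber robustness costs essentially nothing, while $\epsilon$-insensitive sparsity costs as much as subsampling. Three questions remain open: exponential tails for the remainder, its optimal order for non-smooth losses, and an extension of Theorem 4 to uncapped errors and to skewed or input-dependent noise.

## A. Technical Proofs

We use three standard facts about a convex function $F$ with $\beta$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5, whose proof is valid in Hilbert spaces):
$$B_F(u,u')\le\tfrac\beta2\|u-u'\|^2,\tag{S1}$$
$$\|\nabla F(u)-\nabla F(u')\|^2\le2\beta B_F(u,u'),\tag{S2}$$
$$\|\nabla F(u)-\nabla F(u')\|^2\le\beta\langle\nabla F(u)-\nabla F(u'),u-u'\rangle.\tag{S3}$$

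### A.1 Proof of Theorem 1

**Setup.** Define
$$g_i=\nabla\mathcal R(h_\Lambda)-\nabla f_{z_i}(h_\Lambda),\qquad d_i(u)=B_{f_{z_i}}(h_\Lambda+u,h_\Lambda),\qquad d=\mathbb Ed_1,$$
$$P(u)=\Omega(h_\Lambda+u)-\Omega(h_\Lambda)+\langle\nabla\mathcal R(h_\Lambda),u\rangle.$$
The $g_i$ are centered, with average $G$. The functions $d_i$ and $d$ are convex and $\beta$-smooth, and they vanish at $0$ together with their gradients. The function $P$ is $\Lambda$-strongly convex, with $P(0)=0$ and $0\in\partial P(0)$. Also $\mathcal E=d+P$.

The vectors $\hat u=\hat h-h_\Lambda$ and $\tilde u=\tilde h-h_\Lambda$ minimize, respectively,
$$\hat J=\frac1n\sum_id_i+P-\langle G,\cdot\rangle\qquad\text{and}\qquad\tilde J=d+P-\langle G,\cdot\rangle,$$
and $\Delta=\tilde J(\hat u)-\tilde J(\tilde u)$. Both vectors have norm at most $\|G\|/\Lambda$, and $0\le P(u)\le\langle G,u\rangle$ at both. All expectations below are therefore finite. The optimality conditions are
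$$G-\frac1n\sum_i\nabla d_i(\hat u)\in\partial P(\hat u),\qquad G-\nabla d(\tilde u)\in\partial P(\tilde u).\tag{3}$$
Put $e=\hat u-\tilde u$. The second condition and the strong convexity of $P$ give
$$\Delta\ge B_d(\hat u,\tilde u)+\tfrac\Lambda2\|e\|^2,\tag{4}$$
which proves the first inequality of the theorem.

Let $\rho=\mathbb E\Delta$, $\tilde V=\mathbb E\langle G,\tilde u\rangle$ and $\hat V=\mathbb E\langle G,\hat u\rangle$. The definition of $\mathcal E^\star$ gives $\langle G,u\rangle\le\mathcal E^\star(2G)+\tilde J(u)$ for all $u$. Since $\tilde J(\tilde u)\le0$,
$$\tilde V\le\mathcal V,\qquad\hat V\le\mathcal V+\rho.\tag{5}$$
Monotonicity of $\partial P$, applied to (3) and $0\in\partial P(0)$, yields with exchangeability
$$\mathbb E\langle\nabla d(\tilde u),\tilde u\rangle\le\tilde V,\qquad\mathbb E\langle\nabla d_1(\hat u),\hat u\rangle\le\hat V.\tag{6}$$

Let $z_1',\dots,z_n'$ be an independent copy of the sample, with associated $g_i'$ and $d_i'$. A superscript $(i)$ means that $z_i$ is replaced by $z_i'$. Write $\hat\delta=\hat u-\hat u^{(1)}$ and $\tilde\delta=\tilde u-\tilde u^{(1)}$.

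The pair $(\hat u^{(1)},\tilde u^{(1)})$ is independent of $z_1$ and distributed as $(\hat u,\tilde u)$. Swapping $z_1$ and $z_1'$ preserves the joint law, and changes the signs of $\hat\delta$ and $\tilde\delta$. In particular,
$$\mathbb E\langle g_1-g_1',\tilde\delta\rangle=2\tilde V,\qquad\mathbb E\langle g_1-g_1',\hat\delta\rangle=2\hat V.\tag{7}$$

**Step 1: stability of $\tilde u$.** Let $q=\nabla d(\tilde u)-\nabla d(\tilde u^{(1)})$. By (3) and the strong monotonicity of $\partial P$,
$$\langle q,\tilde\delta\rangle+\Lambda\|\tilde\delta\|^2\le\frac1n\langle g_1-g_1',\tilde\delta\rangle.$$
Both terms on the left are nonnegative, and (7) gives
$$\mathbb E\langle q,\tilde\delta\rangle+\Lambda\,\mathbb E\|\tilde\delta\|^2\le\frac{2\tilde V}n.\tag{8}$$

**Step 2: stability of $\hat u$.** The function $P+\frac1n\sum_{i\ge2}(d_i-\langle g_i,\cdot\rangle)$ is $\Lambda$-strongly convex. It has the subgradient $(g_1-\nabla d_1(\hat u))/n$ at $\hat u$, and the subgradient $(g_1'-\nabla d_1'(\hat u^{(1)}))/n$ at $\hat u^{(1)}$. Strong monotonicity, (7) and the swap give
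$$\Lambda n\,\mathbb E\|\hat\delta\|^2\le2\hat V-2\,\mathbb E\langle\nabla d_1(\hat u),\hat\delta\rangle.$$
By (S3) and (6), $\mathbb E\|\nabla d_1(\hat u)\|^2\le\beta\hat V$. Hence $Q=\beta\,\mathbb E\|\hat\delta\|^2$ satisfies
$$Q/\tau\le2\hat V+2\sqrt{\hat VQ}\le3\hat V+Q.$$
Since $\tau\le1/4$,
$$Q\le4\tau\hat V.\tag{9}$$

**Step 3: a sum of weakly correlated vectors.** Let $\chi_i=\nabla d(\tilde u^{(i)})-\nabla d_i(\tilde u^{(i)})$ and $\bar\chi=\frac1n\sum_i\chi_i$. Write $\mathbb E_i$ for integration over $z_i$ alone, so that $\mathbb E_i\chi_i=0$. By (S3) and (6),
$$\mathbb E\|\chi_i\|^2\le\mathbb E\|\nabla d_i(\tilde u^{(i)})\|^2\le\beta\,\mathbb E\langle\nabla d(\tilde u),\tilde u\rangle\le\beta\tilde V.$$
For $i\ne j$, the relations $\mathbb E_i\chi_i=\mathbb E_j\chi_j=0$ and the Cauchy-Schwarz inequality give
$$\mathbb E\langle\chi_i,\chi_j\rangle=\mathbb E\langle\chi_i-\mathbb E_j\chi_i,\ \chi_j-\mathbb E_i\chi_j\rangle\le\mathbb E\|\chi_1-\mathbb E_2\chi_1\|^2=\tfrac12\mathbb E\|\chi_1-\chi_1^{(2)}\|^2.$$
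The pair $(u,u')=(\tilde u^{(1)},\tilde u^{(1)(2)})$ is independent of $z_1$ and distributed as $(\tilde u,\tilde u^{(1)})$. Bounding a conditional variance by a second moment, then using (S3) and (8), we get
$$\mathbb E\|\chi_1-\chi_1^{(2)}\|^2\le\mathbb E\|\nabla d_1(u)-\nabla d_1(u')\|^2\le\beta\,\mathbb E\langle q,\tilde\delta\rangle\le\frac{2\beta\tilde V}n.$$
Summing the diagonal and off-diagonal terms,
$$\mathbb E\|\bar\chi\|^2\le\frac{2\beta\tilde V}n.\tag{10}$$

**Step 4: comparing the two objectives.** Strong convexity gives $\hat J(\tilde u)\ge\hat J(\hat u)+\frac\Lambda2\|e\|^2$. Substitute $\hat J=\tilde J+\frac1n\sum_id_i-d$ and take expectations. Since $\mathbb Ed(\tilde u)=\mathbb Ed_1(\tilde u^{(1)})$, and likewise for $\hat u$,
$$\rho+\tfrac\Lambda2\mathbb E\|e\|^2\le\mathbb E\big[d_1(\tilde u)-d_1(\tilde u^{(1)})\big]+\mathbb E\big[d_1(\hat u^{(1)})-d_1(\hat u)\big].\tag{11}$$
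Apply (S1) to the first bracket and convexity to the second. Since $\tilde\delta-\hat\delta=e^{(1)}-e$, the right side is at most $T_1+T_2+T_3$, where
$$T_1=\mathbb E\langle\nabla d_1(\tilde u^{(1)}),e^{(1)}-e\rangle,\qquad T_2=\mathbb E\langle\nabla d_1(\tilde u^{(1)})-\nabla d_1(\hat u^{(1)}),\hat\delta\rangle,\qquad T_3=\tfrac\beta2\mathbb E\|\tilde\delta\|^2.$$

By (8), $T_3\le\tau\tilde V$.

By (S2), independence and (4), $\mathbb E\|\nabla d_1(\tilde u^{(1)})-\nabla d_1(\hat u^{(1)})\|^2\le2\beta\rho$. Therefore $T_2\le\sqrt{2\rho Q}\le\rho/2+Q$.

For $T_1$, independence gives $\mathbb E\langle\nabla d_1(\tilde u^{(1)}),e^{(1)}\rangle=\mathbb E\langle\nabla d(\tilde u),e\rangle$. Moreover $\nabla d_1(\tilde u^{(1)})=\nabla d(\tilde u^{(1)})-\chi_1$, and $\mathbb E\langle\chi_1,e\rangle=\mathbb E\langle\bar\chi,e\rangle$ by exchangeability. Thus
$$T_1=\mathbb E\langle\bar\chi,e\rangle+\mathbb E\langle q,e\rangle.$$
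By Young's inequality and (10), the first term is at most $\frac\Lambda2\mathbb E\|e\|^2+\tau\tilde V$. For the second, the swap changes $q$ into $-q$ and $e$ into $e^{(1)}$. Using (S3),
$$\mathbb E\langle q,e\rangle=\tfrac12\mathbb E\langle q,\hat\delta-\tilde\delta\rangle\le\tfrac12\mathbb E\big[\langle q,\hat\delta\rangle-\|q\|^2/\beta\big]\le Q/8.$$

Inserting these bounds in (11) gives $\rho\le2\tau\tilde V+\frac98Q+\frac\rho2$. By (5) and (9),
$$\rho\le4\tau\mathcal V+9\tau(\mathcal V+\rho).$$
Since $9\tau\le1/2$, we conclude that $\rho\le26\tau\mathcal V$. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** For $t>0$, let $u_t=\nabla\mathcal E^\star(tG)$. The definitions of $u_t$ and $\Delta$ give
$$\mathcal E(u_t)-t\langle G,u_t\rangle\le\mathcal E(\hat u)-t\langle G,\hat u\rangle,\qquad\mathcal E(\hat u)-\langle G,\hat u\rangle\le\mathcal E(u_t)-\langle G,u_t\rangle+\Delta.$$
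Adding $t$ times the second inequality to the first gives $(t-1)(\mathcal E(\hat u)-\mathcal E(u_t))\le t\Delta$. Take $t=1\pm\eta$ and apply Theorem 1. ∎

**Corollary 2.** Fix $M$, and add to $\Omega$ the constraint $\|h-h_\Lambda\|_H\le M\sqrt v$. This changes neither $h_\Lambda$ nor $G$. Denote the quantities of the constrained problem by $\hat u_M$, $\Delta_M$ and $\mathcal V_M$. The hypothesis gives $\mathcal V_M\le2v+o(v)$, so $\mathbb E\Delta_M=o(v)$ by Theorem 1.

With probability at least $1-4/M^2$, the vector $\bar u=H^{-1}G$ satisfies $\|\bar u\|_H\le M\sqrt v/2$. On this event,
$$\tfrac12\|\hat u_M-\bar u\|_H^2\le\tilde J(\hat u_M)-\tilde J(\bar u)+o(v)\le\Delta_M+o(v).$$
Outside a further event of vanishing probability, the left side is $o(v)$. The constraint is then inactive, so $\hat u_M=\hat u$ by convexity. Let $M\to\infty$. ∎

### A.3 Proof of Theorem 2

**Construction.** Let $Z$ be uniform on the $2n^2$ signed canonical basis vectors of $\mathbb R^{n^2}$. Let $\mathcal J$ be the family of sets of $n$ pairwise orthogonal such vectors. For $J\in\mathcal J$, put $a_J=\frac1n\sum_{z\in J}z$.

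Take $\mathcal H=\mathbb R^{n^2}\times\mathbb R^{\mathcal J}$. Let $(b_J)$ be the canonical basis of the second factor, and $\Pi_z$ the projection onto the span of $\{b_J:z\notin J\}$. Set
$$r=\frac1{8n\sqrt\Lambda},\qquad q_J=\Big(\frac{a_J}4,\,-\Lambda r\,b_J\Big),\qquad K=\operatorname{conv}\big(\{0\}\cup\{q_J:J\in\mathcal J\}\big).$$
The function $\varphi(h)=\max_{q\in K}\langle q,h\rangle-\frac12\|q\|^2$ is convex, and its gradient is the projection onto $K$. Define the convex, $2$-smooth losses
$$f_z(u,v)=\tfrac12\|u\|^2-\langle z,u\rangle+\tfrac12\|\Pi_zv\|^2+\varphi(u,v).$$
Since $\mathbb E\Pi_Z=(1-\frac1{2n})\mathbf I$, the risk is $\frac12$-strongly convex. Also $\nabla\mathcal R(0)=0$, so $h_\Lambda=0$ and $G=(\frac1n\sum_iz_i,0)$. Hence $\mathcal V\le4\mathbb E\|G\|^2=4/n$, and $\mathcal V>0$ because $\mathcal E$ is smooth.

**The empirical solution.** With probability at least $1-\binom n2/n^2\ge1/2$, the sample forms a set $S\in\mathcal J$. We claim that $\hat h$ then equals
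$$h_S=(t\,a_S,\ r\,b_S),\qquad t=\frac3{4(1+\Lambda)}.$$
We have $h_S-q_S=((t-\frac14)a_S,\,(1+\Lambda)r\,b_S)$ and $t-\frac14\ge\frac18$. For $J\ne S$, we have $\langle a_S,a_J-a_S\rangle\le-1/n^2$, so
$$\langle h_S-q_S,\ q_J-q_S\rangle\le-\frac1{32n^2}+2\Lambda r^2=0.$$
The same bound holds with $0$ in place of $q_J$. Therefore $\nabla\varphi(h_S)=q_S$. Since $\Pi_zb_S=0$ for $z\in S$, the gradient of the empirical objective at $h_S$ is
$$\big((1+\Lambda)t\,a_S-a_S+a_S/4,\ \ \Lambda r\,b_S-\Lambda r\,b_S\big)=0.$$
This proves the claim.

**The gap.** The second component $\tilde v$ of $\tilde h$ satisfies $(1-\frac1{2n}+\Lambda)\tilde v=-\nabla_v\varphi(\tilde h)$. The right side has norm at most $\Lambda r$, so $\|\tilde v\|\le2r/3$. On the above event, strong convexity gives
$$\Delta\ge\tfrac14\|\hat h-\tilde h\|^2\ge\frac{r^2}{36}=\frac1{2304\,\Lambda n^2}.$$
Finally, $\tau\mathcal V\le8/(\Lambda n^2)$. ∎

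### A.4 Proofs of Theorem 3 and Proposition 1

**Theorem 3.** Keep the notation of A.1. By dominated convergence, $\mathcal R$ has the Gâteaux gradient $\mathbb E\nabla f_Z(h_\Lambda)$ at $h_\Lambda$. Relations (5), (7) and (11) did not use smoothness. Denote the two terms on the right of (11) by $\tilde A$ and $\hat A$.

Write the strong convexity inequality at the minimizer for the original sample and for the modified one, and add the two. This gives
$$\Lambda n\|\tilde\delta\|^2\le\langle g_1-g_1',\tilde\delta\rangle,$$
$$\Lambda n\|\hat\delta\|^2\le f_{z_1}(\hat h^{(1)})-f_{z_1}(\hat h)+f_{z_1'}(\hat h)-f_{z_1'}(\hat h^{(1)}).$$
Both $\tilde\delta$ and $\hat\delta$ thus have norm at most $2L/(\Lambda n)$. Taking expectations,
$$\Lambda n\,\mathbb E\|\tilde\delta\|^2\le2\mathcal V,\qquad U:=\Lambda n\,\mathbb E\|\hat\delta\|^2\le2\hat V+2\hat A.$$

Let $W=\mathcal V+2\rho$. Since $\mathcal E=\tilde J+\langle G,\cdot\rangle$, relation (5) gives $\mathbb E\,\mathcal E(\tilde u)\le\mathcal V$ and $\mathbb E\,\mathcal E(\hat u)\le W$. Concavity gives $\omega(W)\le\tau_\omega\Lambda nW$.

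Now $|d_1(\hat u^{(1)})-d_1(\hat u)|\le\operatorname{Lip}_{z_1}(\hat u^{(1)})\|\hat\delta\|$, and likewise for $\tilde u$. Independence and the Cauchy-Schwarz and Jensen inequalities give
$$\tilde A\le\sqrt{2\tau_\omega}\,\mathcal V,\qquad\hat A\le\sqrt{\tau_\omega WU}.$$
Hence $U\le2W+\sqrt{WU}$, so $U\le4W$. By (11),
$$\rho\le\sqrt{2\tau_\omega}\,\mathcal V+2\sqrt{\tau_\omega}\,(\mathcal V+2\rho).$$
Since $4\sqrt{\tau_\omega}\le1/2$, the result follows. ∎

**Proposition 1.** Let $e_0=h_\Lambda(X)-Y$ and $t=\|u(X)\|+2\gamma^2/(\Lambda n)$. The loss is differentiable at $e_0$ almost surely. On the ball of Assumption 2, residuals stay within distance $t$ of $e_0$.

Suppose first that $|\|e_0\|-\epsilon|>t$. Then these residuals all lie on the same side of the sphere of radius $\epsilon$. Their gradients differ from the gradient at $e_0$ by at most $\min(t/\epsilon,2)$, whose square is at most $2t/\epsilon$. The opposite case has conditional probability at most $2pt$, and subgradients always differ by at most $2$. Therefore
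$$\mathbb E[\operatorname{Lip}_Z(u)^2\mid X]\le\gamma^2\min\big(4,(8p+2/\epsilon)t\big).$$
Conclude with $\mathbb E\min(\|u(X)\|,1)\le\sqrt{\mathcal E(u)/\mu}$. ∎

### A.5 Proof of Theorem 4

Let $m(y)=\mathbb E[\phi(y-\xi)-\phi(\xi)]$ for $y\in\mathcal Y$. This function is convex and $1$-smooth, and $\nabla m(0)=0$ by symmetry. Put
$$F_q(e)=m(q+e)-m(q)-a\langle q,e\rangle=B_m(q+e,q)+\langle\nabla m(q)-aq,e\rangle.$$
Since $a\le1$,
$$-2\|q\|\|e\|\le F_q(e)\le\tfrac12\|e\|^2+2\|q\|\|e\|.\tag{12}$$
Steps 1 and 2 concern the Huber and $\epsilon$-Ridge losses.

**Step 1: $m$ is nearly an isotropic quadratic.** Let $r=\|\xi\|$ and $r'=\|\xi-y\|$. By symmetry,
$$\nabla m(y)-ay=\mathbb E[(w(r')-w(r))(y-\xi)].$$
Both weights satisfy $|w(r')-w(r)|\le|r'-r|/\max(r,s)$. We also have $|r'-r|\le\|y\|$ and, for $r>0$,
$$0\le r'-r+\langle\bar\xi,y\rangle\le\frac{\|y\|^2}{2r}.$$
For any unit vector $y'$, it follows that
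$$|w(r')-w(r)|\,|\langle y-\xi,y'\rangle|\le\frac{\|y\|^2}s+|\langle\bar\xi,y\rangle\langle\bar\xi,y'\rangle|+\frac{\|y\|^2}{2s}.$$
Hence $\|\nabla m(y)-ay\|\le\vartheta\|y\|+3\|y\|^2/(2s)$. Integrating along the segment from $q$ to $q+e$,
$$F_q(e)\ge\frac a2\|e\|^2-\Big(\vartheta\|q\|+\frac\vartheta2\|e\|+\frac{3\|q\|^2}s+\frac{\|e\|^2}s\Big)\|e\|.$$

Let $\|q\|\le q_0:=\vartheta s/6$. For $\|e\|\le as/8$, the last bound and $\vartheta\le a/4$ give
$$F_q(e)\ge\frac a4\|e\|^2-\frac32\vartheta\|q\|\|e\|\ge\frac a8\|e\|^2-\frac{9\vartheta^2}{2a}\|q\|^2.$$
The middle expression is nonnegative when $\|e\|=as/8$. Since $F_q$ is convex and $F_q(0)=0$, it is nondecreasing along rays beyond that radius. So for all $e$,
$$F_q(e)\ge\frac a8\min(\|e\|,c)^2-\frac{9\vartheta^2}{2a}\|q\|^2\qquad\text{whenever }\|q\|\le q_0.\tag{13}$$

**Step 2: a deterministic comparison.** For $S\in\mathcal H_{\mathcal K}$, define
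$$J_S(u)=\mathbb E_Xm(u(X))+\tfrac\Lambda2\|h^*+u\|^2-\langle S,u\rangle,\qquad D=b+a^{-1}(C+\lambda)^{-1}S.$$
Since $aCD+\Lambda(h^*+D)=S$,
$$J_S(u)-J_S(D)=\mathbb E_XF_{D(X)}\big((u-D)(X)\big)+\tfrac\Lambda2\|u-D\|^2.\tag{14}$$
Where $\|D(X)\|\le q_0$, use (13). Elsewhere, use (12), the bound $\|(u-D)(X)\|\le\gamma\|u-D\|$, and Young's inequality. This gives
$$J_S(u)-J_S(D)\ge\frac a8\mathbb E_X\min(\|(u-D)(X)\|,c)^2+\frac\Lambda4\|u-D\|^2-\operatorname{err}(D),\tag{15}$$
where
$$\operatorname{err}(D)=\frac{9\vartheta^2}{2a}\|D\|_C^2+\mathbb E_X\Big[\Big(\frac{ac^2}8+\frac{4\gamma^2}\Lambda\|D(X)\|^2\Big)\mathbf 1_{\|D(X)\|>q_0}\Big].$$
For the Ridge loss, $F_q(e)=\frac12\|e\|^2$, so (14) and (15) hold with $\operatorname{err}=0$. The remaining steps cover all three losses.

**Step 3: large values are negligible.** Projecting $h^*$ onto $(\ker C)^\perp$ changes neither $h^*(X)$ nor $b(X)$, almost surely, so we assume $h^*\perp\ker C$. Then $\|b\|\to0$ by the spectral theorem, and
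$$\|b\|_C^2\le\lambda\|h^*\|\|b\|=o(\lambda).$$

For fixed $x$, we have $\nu(x)=\frac1n\sum_ik_\lambda(x,x_i)\zeta_i$, where $k_\lambda(x,x')=\langle k_x,(T+\lambda)^{-1}k_{x'}\rangle$. Both $|k_\lambda(x,x')|$ and $\mathbb Ek_\lambda(x,X)^2$ are at most $\gamma^2/\lambda$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered vectors have norms at most $B$ and total second moment at most $V$, then their sum exceeds $t$ in norm with probability at most $2\exp(-t^2/(2V+2Bt))$. Here $B$ and $V$ are $O(1/(\lambda n))$. So for each fixed $t>0$ there is $c_t>0$ with
$$\sup_x\mathbb P(\|\nu(x)\|>t)\le2e^{-c_t\lambda n}.$$
By Assumption 4, this decays faster than any power of $n$, while $\|\nu(x)\|$ and $1/\Lambda$ are $O(n)$. Also $n\mathcal M_w$ is bounded below. For $D=b+j\nu$ with $j\in\{1,4\}$, we obtain
$$\mathbb E\operatorname{err}(D)\le\frac{9\vartheta^2}{2a}\mathbb E\|D\|_C^2+o(\mathcal M_w),\qquad|b+\nu|_c^2=(1+o(1))\mathcal M_w.\tag{16}$$

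**Step 4: the score.** The vector $u_\Lambda=h_\Lambda-h^*$ minimizes $J_0$. Apply (15) with $S=0$, $D=b$ and $u=u_\Lambda$. For large $n$, the indicator in $\operatorname{err}(b)$ vanishes. We first get $\|u_\Lambda-b\|^2=O(\|b\|_C^2/\lambda)\to0$. The cap in (15) is thus eventually inactive, and $\|u_\Lambda\|_C=O(\|b\|_C)$.

Write $G=G_0+G_1$, with $G_0=\frac an\sum_i\mathcal K_{x_i}\zeta_i$. Then $G_1$ is the centered average of the vectors $\nabla f_{z_i}(h^*)-\nabla f_{z_i}(h_\Lambda)$. Since $\tau=\gamma^2/(a\lambda n)\to0$,
$$\mathbb E\|G_1\|^2/\Lambda\le\tau\|u_\Lambda\|_C^2=o(\mathcal M_w).\tag{17}$$

**Step 5: $\mathcal V=O(\mathcal M_w)$.** By convexity, $\mathcal E^\star(2G)\le\frac12\mathcal E^\star(4G_0)+\frac12\mathcal E^\star(4G_1)$. The second term is at most $4\|G_1\|^2/\Lambda$, which (17) controls.

For the first term, take $S=4G_0$, so that $D=b+4\nu$. We have $\mathcal E^\star(S)=J_S(u_\Lambda)-\min J_S$. Since $S$ is centered,
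$$\mathbb EJ_S(u_\Lambda)=J_0(u_\Lambda)\le J_0(b)=\mathbb EJ_S(b).$$
By (15), $\min J_S\ge J_S(D)-\operatorname{err}(D)$. By (12) and (14),
$$J_S(b)-J_S(D)\le8\|\nu\|_C^2+8\|D\|_C\|\nu\|_C+8\Lambda\|\nu\|^2.$$
Finally, $\mathbb E[\|\nu\|_C^2+\lambda\|\nu\|^2]=\sigma_w^2\mathcal N_1(\lambda)/n=O(\mathcal M_w)$. With (16), this proves $\mathcal V=O(\mathcal M_w)$. Theorem 1 then gives $\mathbb E\Delta=o(\mathcal M_w)$.

**Step 6: conclusion.** Let $u=\hat h-h^*$, $S=G_0$ and $D=b+\nu$. Since $\Delta=J_G(u)-\min J_G$,
$$J_{G_0}(u)-J_{G_0}(D)\le\Delta+\langle G_1,u-D\rangle\le\Delta+\frac{\|G_1\|^2}\Lambda+\frac\Lambda4\|u-D\|^2.$$
Combine this with (15), take expectations, and use (16) and (17):
$$|u-D|_c^2\le\Big(\frac{36\vartheta^2}{a^2}+o(1)\Big)\mathcal M_w.$$
The term in $\vartheta$ is absent for the Ridge loss. This is the first claim. The second follows from (16) and the triangle inequality for $|\cdot|_c$. ∎

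### A.6 Proof of Theorem 5

Let $r=\|\xi\|$ and $w=w(r)$. We use Chebyshev's association inequality: two nondecreasing functions of $r$ are nonnegatively correlated.

For the Huber loss, $w$ is nonincreasing in $r$, and $wr^2$ is strictly increasing. Hence
$$\mathbb E[w^2r^2]\le\mathbb E[w]\;\mathbb E[wr^2]\le a\,\sigma\sqrt{\mathbb E[w^2r^2]}.$$
This gives $\sigma_\kappa\le\sigma$. The first inequality is strict unless $w$ is almost surely constant.

For $\epsilon$-Ridge, $w$ is nondecreasing and vanishes outside $A=\{r>\epsilon\}$. Conditioning on $A$,
$$\mathbb E[w^2r^2]\ge\pi\,\mathbb E[w^2\mid A]\;\mathbb E[r^2\mid A]\ge\pi\Big(\frac a\pi\Big)^2\sigma^2.$$
This gives $\sigma_\epsilon^2\ge\sigma^2/\pi$.

The dual variables are $\hat\alpha_i=-\nabla\phi(\hat h(x_i)-y_i)$. By (S3) applied to $\phi$, together with (5) and (6),
$$\mathbb E\|\hat\alpha_1-\alpha_1\|^2\le\hat V\le\mathcal V+\rho=O(\mathcal M_w).$$
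This tends to zero, because $\|b\|_C\to0$ and $\mathcal N_2(\lambda)\le\gamma^2/\lambda$. Also $\mathbb E\|\alpha_1-a\zeta_1\|^2\le\|u_\Lambda\|_C^2\to0$. Thus $\hat\alpha_1\to a\zeta_1$ in probability, and
$$\liminf_n\ \mathbb P(\hat\alpha_1\ne0)\ge\mathbb P(\zeta\ne0)=\pi.$$
By exchangeability, $\mathbb P(\hat\alpha_1\ne0)$ is the expected fraction of nonzero dual variables. ∎
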